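\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\Nn}{\mathcal{N}}

\title{A SHORT PROOF THAT THE CENTRAL LIMIT THEOREM CAN FAIL UNDER TRIPLEWISE
INDEPENDENCE FOR EVERY NON-DEGENERATE MARGINAL WITH FINITE VARIANCE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lindeberg--L\'evy central limit theorem becomes false if the summands are only
required to be triplewise independent. Rai\v{c} proved that every non-degenerate
distribution on the real line with finite variance is the common marginal of a
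triplewise independent sequence whose standardized partial sums converge in law to a
non-normal limit. His argument builds on limit theorems for random variables indexed by
the edges of graphs. We give a short direct proof. A single toss of a fair coin selects
one of two bivariate distributions with the prescribed marginals, whose average is the
product distribution, and the sequence is made of independent pairs drawn from the
selected one. The classical central limit theorem, applied for each outcome of the toss,
identifies the limit as a mixture of two centered normal distributions with different
variances.

\medskip\noindent
\textbf{Keywords:} central limit theorem; triplewise independence; coupling; normal mixture.

\noindent
\textbf{AMS MSC 2020:} Primary 60F05, Secondary 62E20.
\end{abstract}

\section{Introduction}
\label{sc:Intr}

Let $X_1, X_2, \ldots$ be identically distributed random variables with mean $\mu$ and
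variance $\sigma^2 \in (0, \infty)$, and put
\begin{equation}
\label{eq:Sn}
 S_n := \frac{X_1 + \cdots + X_n - n\mu}{\sigma \sqrt n} \, .
\end{equation}
If the summands are mutually independent, the Lindeberg--L\'evy theorem \cite{Levy,Lind}
says that $S_n$ converges in law to $\Nn(0,1)$; here and below, $\Nn(0,v)$ is the
centered normal distribution with variance $v$. This note concerns the following weaker
hypothesis.

\begin{definition}
For an integer $K \ge 2$, a sequence of random variables is called
\emph{$K$-tuplewise independent} if every $K$ of its terms with distinct indices are
mutually independent. The cases $K = 2$ and $K = 3$ are referred to as \emph{pairwise}
and \emph{triplewise} independence.
\end{definition}

Pruss \cite{Pruss} showed that no fixed $K$ suffices for the central limit theorem.
For $K = 2$, counterexamples whose limits are scale mixtures of normal distributions were
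given by Janson \cite{Janson} and by Cuesta and Matr\'an \cite{CM}, for particular
marginals. Avanzi et al.\ \cite{CE2}, who also review this history, treat a wide class of
marginals for $K = 2$, and Boglioni Beaulieu et al.\ \cite{CE3} do so for $K = 3$.
In both papers, the marginal must give mass $1/\ell$, for an integer $\ell \ge 2$, to a
set on which its conditional mean differs from $\mu$. Rai\v{c} \cite[Theorem~1.4]{Raic}
removed this requirement.

Our purpose is to give a simpler proof of Rai\v{c}'s theorem. It rests on the observation
that the law of two independent copies of a standardized random variable is the average
of a positively and a negatively correlated coupling. This is the next assertion, which
is proved by an explicit formula in Section~\ref{sc:Coup}.

\begin{proposition}
\label{pr:Coup}
Let $F$ be a probability distribution on $\RR$ with mean $0$ and variance $1$, and let
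$\rho := \bigl( \frac12 \int |x| \, F(dx) \bigr)^2$. There exist probability
distributions $H_1$ and $H_{-1}$ on $\RR^2$, each having both marginals equal to $F$,
such that
\begin{equation}
\label{eq:Coup}
 \tfrac12 (H_1 + H_{-1}) = F \otimes F
 \qquad \text{and} \qquad
 \int xy \, H_s(dx, dy) = s\rho \quad \text{for } s = \pm 1 \, .
\end{equation}
\end{proposition}

From it, we obtain the theorem of \cite{Raic} in full, together with an explicit limit.

\begin{theorem}
\label{th:Main}
Let $W$ be a real-valued random variable with mean $\mu$ and variance
$\sigma^2 \in (0, \infty)$. There is a triplewise independent sequence $X_1, X_2, \ldots$,
with every term distributed as $W$, for which the sums $S_n$ in \eqref{eq:Sn} converge
in law to
\begin{equation}
\label{eq:Lim}
 \tfrac12 \, \Nn(0, 1 + \rho) + \tfrac12 \, \Nn(0, 1 - \rho) \, ,
 \qquad \text{where} \quad
 \rho := \biggl( \frac{\Ee |W - \mu|}{2\sigma} \biggr)^2 \in \bigl( 0, \tfrac14 \bigr] \, .
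\end{equation}
This mixture is not a normal distribution.
\end{theorem}

The proof is given in Section~\ref{sc:Seq}. The only limit theorems it uses are the
one-dimensional Lindeberg--L\'evy theorem and Slutsky's theorem.

For comparison, the proof in \cite{Raic} starts by splitting the law of $W$ at a quantile,
with a separate case for an atom. Indicators attached to the edges of the complete
bipartite graph $K_{m,m}$ then decide from which part each summand is drawn. Their
standardized sum has a variance-gamma limit, derived from the multivariate central limit
theorem \cite[Theorem~4.1]{CE3}. A transfer theorem, proved by an analysis of conditional
characteristic functions \cite[Theorem~3.1]{CE3}, is adapted to turn this into a limit for
$S_{m^2}$, and a further lemma fills the gaps between the squares.

The closest predecessor of our argument is a different example in \cite{CE3}, based on the
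graphs $K_{2,m}$: see Subsection~4.2 there. In that example, one coin already decides
whether paired indicators agree or disagree. For marginals satisfying the above
requirement with $\ell = 2$, the transfer theorem then gives a mixture of two normal
distributions as the limit. Our sequence has the same dependence structure (see
Remark~\ref{rk:Graph}). The simplification consists in writing down the law of a pair of
summands directly and conditioning on that one coin only, rather than on all the
indicators. The pair sums are then independent and identically distributed, so that no
transfer theorem is needed. Graphs, indicators and quantiles are not needed either, and
atoms play no special role. The laws that we use for the pairs belong to the classical
family of Sarmanov \cite{Sarm}; see also Lee \cite{Lee}.

\section{Construction of sequence}
\label{sc:Seq}

\begin{proof}[Proof of Theorem~\ref{th:Main}]
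The bounds on $\rho$ follow from $0 < \Ee|W - \mu| \le \sigma$. An increasing affine map,
applied to $W$ and to every $X_k$, affects neither triplewise independence nor $S_n$ nor
$\rho$. We may therefore assume that $\mu = 0$ and $\sigma = 1$.

Let $F$ be the law of $W$ and take $H_1$ and $H_{-1}$ from Proposition~\ref{pr:Coup}.
Let $X_1, X_2, \ldots$ be the coordinates on $\RR^{\mathbb N}$. For $s = \pm 1$, let
$\Pp_s$ be the probability measure under which the pairs
$(X_1, X_2), (X_3, X_4), \ldots$ are mutually independent, each with law $H_s$.
We show that the sequence has the required properties under
\[
 \Pp := \tfrac12 (\Pp_1 + \Pp_{-1}) \, .
\]

\emph{Marginals and triplewise independence.}
Consider three terms with distinct indices. If they belong to three different pairs, their
joint law is $F \otimes F \otimes F$ under each $\Pp_s$, and hence under $\Pp$.
Otherwise, two of them form a pair and the third belongs to another pair. Listed in this
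order, they have law $H_s \otimes F$ under $\Pp_s$. By \eqref{eq:Coup}, their law under
$\Pp$ is again
\[
 \tfrac12 (H_1 + H_{-1}) \otimes F = F \otimes F \otimes F \, .
\]

\emph{Convergence.}
Under $\Pp_s$, the pair sums $X_{2j-1} + X_{2j}$ are independent and identically
distributed, with mean $0$ and, by \eqref{eq:Coup}, variance $2(1 + s\rho)$. By the
Lindeberg--L\'evy theorem, $S_{2m}$ converges in law under $\Pp_s$ to
$\Nn(0, 1 + s\rho)$. By Slutsky's theorem, so does
\[
 S_{2m+1} = \sqrt{\frac{2m}{2m+1}} \, S_{2m} + \frac{X_{2m+1}}{\sqrt{2m+1}} \, ,
\]
since the last term has second moment $1/(2m+1)$. Averaging over $s = \pm 1$, we see
that the law of $S_n$ under $\Pp$ converges to \eqref{eq:Lim}.

\emph{Non-normality.}
The distribution \eqref{eq:Lim} has mean $0$, variance $1$ and fourth moment
\[
 \tfrac32 (1 + \rho)^2 + \tfrac32 (1 - \rho)^2 = 3 (1 + \rho^2) > 3 \, ,
\]
so it is not normal.
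\end{proof}

\begin{remark}
The sequence is not $4$-tuplewise independent: in the normalization of the proof,
$\Ee (X_1 X_2 X_3 X_4) = \rho^2 \ne 0$. Thus, the construction does not address
$K \ge 4$.
\end{remark}

\section{Construction of couplings}
\label{sc:Coup}

To finish, we exhibit the two bivariate distributions used above.

\begin{proof}[Proof of Proposition~\ref{pr:Coup}]
Put $g(x) := \mathbf 1(x > 0) - F\bigl( (0, \infty) \bigr)$. Then $|g| \le 1$ and
$\int g \, dF = 0$. Since $F$ has mean zero, we also have
\[
 \int x \, g(x) \, F(dx) = \int_{(0, \infty)} x \, F(dx)
 = \frac12 \int |x| \, F(dx) = \sqrt\rho \, .
\]
For $s = \pm 1$, define
\begin{equation}
\label{eq:H}
 H_s(dx, dy) := \bigl( 1 + s \, g(x) \, g(y) \bigr) \, F(dx) \, F(dy) \, .
\end{equation}
The density in \eqref{eq:H} takes values in $[0, 2]$, and its integral with respect to
$F$ in either variable equals $1$. Hence $H_s$ is a probability distribution with both
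marginals $F$. The two densities average to $1$, which is the first identity in
\eqref{eq:Coup}. The second follows from Fubini's theorem:
\[
 \int xy \, H_s(dx, dy)
 = \biggl( \int x \, F(dx) \biggr)^2 + s \biggl( \int x \, g(x) \, F(dx) \biggr)^2
 = s \rho \, . \qedhere
\]
\end{proof}

\begin{remark}
\label{rk:Graph}
The link with \cite{CE3,Raic}, which the proof does not use, is as follows. The
probability distributions $F_s(dx) := \bigl( 1 + s \, g(x) \bigr) F(dx)$, $s = \pm 1$,
satisfy
\[
 F = \tfrac12 (F_1 + F_{-1})
 \qquad \text{and} \qquad
 H_s = \tfrac12 \bigl( F_1 \otimes F_s + F_{-1} \otimes F_{-s} \bigr) \, .
\]
The members of a pair can thus be drawn from the same component of $F$ when $s = 1$, and
from opposite components when $s = -1$. This is the scheme of
\cite[Subsection~4.2]{CE3}, with $F_1$ and $F_{-1}$ in place of the conditional laws
of $W$ on a set and on its complement. The idea of admitting general mixture components
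in the constructions of \cite{CE3} is due to Rai\v{c} \cite{Raic}.
\end{remark}

\end{document}
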